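# Exact Lipschitz Moduli of the Optimal Value in Linear Programming via Weak Duality

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the projection-based lower bounds of Cánovas, Gisbert, Klatte and Parra for the Lipschitz modulus of the optimal value of a finite linear program. As in their work, the constraint matrix is fixed and nonzero, the value is restricted to solvable problems, and the decision space carries an arbitrary norm. The idea is to split a perturbation into positive and negative parts and to apply weak duality to the two resulting problems. The method also gives the exact moduli. Under tilt perturbations, the modulus is the largest distance from an extreme optimal solution (taken in the row space of the matrix) to the kernel of the matrix. Under canonical perturbations, measured in the usual maximum norm, it is the sum of the two partial moduli.

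**Keywords** Lipschitz modulus · Optimal value · Weak duality · Linear programming · Variational analysis

**Mathematics Subject Classification** 90C31 · 49J53 · 49K40 · 90C05

## 1 Introduction

This paper uses weak duality to simplify and sharpen the main results of Cánovas, Gisbert, Klatte and Parra [2, Theorems 3 and 5]. These results bound from below the Lipschitz modulus of the optimal value of a linear program, restricted to solvable problems. The first concerns tilt perturbations of the objective function. The second concerns canonical perturbations, in which the right-hand side (RHS) of the constraints varies as well.

The Lipschitz continuity of this function on bounded sets is classical [7,9]. Formulas for its directional derivatives in terms of primal and dual solutions go back to Mills [6] and Williams [10]. See [5] for recent work on worst-case derivatives, including the first-order expansion at a nondegenerate problem. At interior points of the domain, the directional derivative is the sum of the two partial ones, as it is for any concave-convex function [8, Theorem 35.6]. The moduli considered here must also be computed at degenerate problems and on the boundary of the domain.

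The closest antecedents are [2,3,4]. Gisbert, Cánovas, Parra and Toledo [4] computed the modulus under RHS perturbations. For tilt and canonical perturbations they gave estimates, which are exact when the optimal set is bounded. The lower bounds of [2] involve the norm of an orthogonal projection and meet the upper bounds of [4] when that norm equals one. The proof of [2, Theorem 5] uses a set-convergence result from [3], Carathéodory's theorem, a subsequence along which a basis is constant, and a modification of the RHS that restores feasibility. One case is referred to [2, Theorem 3], which has a separate proof.

For a fixed nonzero constraint matrix, any solvable nominal problem and any norm on the decision space, we provide:

- A proof of both lower bounds of [2] from a single computation, using only textbook linear programming (LP).
- The exact local and global moduli under tilt perturbations.
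- The exact local modulus under canonical perturbations, for the maximum norm used in [2].

To our knowledge, the exact formulas are new when the projection has norm greater than one.

The main ingredient is Lemma 1. It solves two linear systems and reads off from their solutions two problems near the nominal one, together with primal and dual *feasible* points. Weak duality then does the rest. We never need to solve a perturbed problem or to select a basis. The device of comparing two nearby problems, rather than one with the nominal problem, is already present in [2].

Section 2 fixes the notation and states the theorem to be proved, and Section 3 contains the two lemmas on which the proof rests. Sections 4 and 5 deal with partial and canonical perturbations, respectively. The proof of the bounds of [2] is complete at the end of Section 5.1. Section 6 gathers the conclusions.

## 2 Notation and Preliminaries

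We mostly keep the notation of [2]. Vectors are columns, a prime denotes transposition, and $\operatorname{extr}X$ is the set of extreme points of $X$. For $y\in\mathbb R^m$, we write $y^+$ and $y^-$ for its componentwise positive and negative parts, so that $y=y^+-y^-$ and $y^\pm\ge 0_m$. We also write $\operatorname{supp}y:=\{t: y_t\neq0\}$ and $1_m:=(1,\dots,1)'$.

Let $A\ne0$ be a fixed $m\times n$ matrix with rows $\bar a_t'$, $t\in T=\{1,\dots,m\}$. To the parameter $\pi=(c,b)\in\mathbb R^n\times\mathbb R^m$ we associate the problem and its dual

$$
\operatorname{Inf}\ c'x\ \text{ subject to } Ax\le b,
\qquad\qquad
\operatorname{Sup}\ -b'\lambda\ \text{ subject to } A'\lambda=-c,\ \lambda\ge0_m .
$$

Their feasible sets are $\mathcal F(b)$ and $\Lambda(c)$, and their optimal sets are $\mathcal F^{op}(\pi)$ and $\Lambda^{op}(\pi)$. The primal optimal value is $\vartheta(\pi)$. We put $\operatorname{dom}\mathcal F:=\{b:\mathcal F(b)\neq\emptyset\}$ and $C:=\{c:\Lambda(c)\ne\emptyset\}$, and denote by $\operatorname{dom}\mathcal F^{op}$ the set of solvable problems. The active indices at $x\in\mathcal F(b)$ form the set $T_b(x):=\{t:\bar a_t'x=b_t\}$.

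Let $H:=\operatorname{span}\{\bar a_t,\ t\in T\}$, so that $C\subset H$ and $H^\perp=\ker A$. Let $P$ be the orthogonal projection on $H$ for the usual inner product. Following [2,3], we consider

$$
\mathcal E(b):=\operatorname{extr}(\mathcal F(b)\cap H),\qquad
\mathcal E^{op}(\pi):=\operatorname{extr}(\mathcal F^{op}(\pi)\cap H).
$$

We use three standard facts of LP (see [1, Chapters 2 and 4]).

**(F1)** If $x\in\mathcal F(b)$ and $\lambda\in\Lambda(c)$, then $-b'\lambda\le\vartheta(c,b)\le c'x$. Moreover, $\operatorname{dom}\mathcal F^{op}=C\times\operatorname{dom}\mathcal F$, and on this set the dual is also solvable, with value $\vartheta(\pi)$.

**(F2)** A point $x\in\mathcal F(b)\cap H$ belongs to $\mathcal E(b)$ if and only if $\{\bar a_t,\ t\in T_b(x)\}$ spans $H$. A point $\lambda\in\Lambda(c)$ is extreme if and only if the family $(\bar a_t)_{t\in\operatorname{supp}\lambda}$ is linearly independent.

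**(F3)** For $\pi\in\operatorname{dom}\mathcal F^{op}$, the sets $\mathcal E(b)$ and $\operatorname{extr}\Lambda(c)$ are finite and nonempty, and

$$
\vartheta(\pi)=\min_{x\in\mathcal E(b)}c'x=\max_{\lambda\in\operatorname{extr}\Lambda(c)}(-b'\lambda).\tag{1}
$$

The minimizers form $\mathcal E^{op}(\pi)$ and the maximizers form $\operatorname{extr}\Lambda^{op}(\pi)$.

Here (F2) is the rank characterization of extreme points. Fact (F3) says that a solvable linear program over a polyhedron without lines has an optimal extreme point. It applies to $\mathcal F(b)\cap H$ because $APx=Ax$ and $c'Px=c'x$ for $c\in C$.

The space of decision variables carries an arbitrary norm $\|\cdot\|$, with dual norm $\|\cdot\|_*$. We set

$$
\|(c,b)\|:=\max\{\|c\|_*,\|b\|_\infty\},\qquad \|P\|_*:=\max_{\|u\|_*=1}\|Pu\|_* .
$$

The Lipschitz modulus of $\vartheta^R:=\vartheta|_{\operatorname{dom}\mathcal F^{op}}$ at $\bar\pi=(\bar c,\bar b)\in\operatorname{dom}\mathcal F^{op}$ is

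$$
\operatorname{lip}\vartheta^R(\bar\pi):=\limsup_{\substack{\pi,\tilde\pi\to\bar\pi,\ \pi\ne\tilde\pi\\ \pi,\tilde\pi\in\operatorname{dom}\mathcal F^{op}}}\frac{|\vartheta(\pi)-\vartheta(\tilde\pi)|}{\|\pi-\tilde\pi\|}.
$$

The moduli of the partial functions $\vartheta^R_{\bar b}:=\vartheta(\cdot,\bar b)$ on $C$ and $\vartheta^R_{\bar c}:=\vartheta(\bar c,\cdot)$ on $\operatorname{dom}\mathcal F$ are defined in the same way. The global modulus, denoted by $\operatorname{g-lip}$, is the supremum of the same quotients over all pairs of distinct points of the domain. Finally,

$$
e(\mathcal E^{op}(\bar\pi),0_n):=\max_{x\in\mathcal E^{op}(\bar\pi)}\|x\|.
$$

Our first aim is the following result.

**Theorem 1** ([2, Theorems 3 and 5]) *Let $\bar\pi\in\operatorname{dom}\mathcal F^{op}$. Then*

$$
\operatorname{lip}\vartheta^R_{\bar b}(\bar c)\ \ge\ \frac{e(\mathcal E^{op}(\bar\pi),0_n)}{\|P\|_*},\tag{2}
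$$

$$
\operatorname{lip}\vartheta^R(\bar\pi)\ \ge\ \operatorname{lip}\vartheta^R_{\bar c}(\bar b)+\frac{e(\mathcal E^{op}(\bar\pi),0_n)}{\|P\|_*}.\tag{3}
$$

Two objective vectors in $C$ always differ by an element of $H$. This suggests measuring primal solutions with the seminorm

$$
|x|_H:=\max\{u'x:\ u\in H,\ \|u\|_*=1\}.
$$

For $\pi\in\operatorname{dom}\mathcal F^{op}$, we define

$$
\alpha(\pi):=\max_{x\in\mathcal E^{op}(\pi)}|x|_H,\qquad
\beta(\pi):=\max_{\lambda\in\operatorname{extr}\Lambda^{op}(\pi)}\|\lambda\|_1 .
$$

**Remark 1** As is well known, $|x|_H$ equals the distance $d(x,H^\perp)$ in the norm $\|\cdot\|$. Indeed, $u'x=u'(x-y)\le\|x-y\|$ for every $u\in H$ with $\|u\|_*=1$ and every $y\in H^\perp$. Conversely, if $x\notin H^\perp$, the Hahn–Banach theorem provides such a $u$ with $u'x=d(x,H^\perp)$. This identity is not needed for Theorem 1.

## 3 Positive and negative parts of a perturbation

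Moving from $\bar\pi$ in a prescribed direction may lead out of $\operatorname{dom}\mathcal F^{op}$. The next lemma avoids this by writing the direction as the difference of two admissible ones.

**Lemma 1** *Let $\bar\pi\in\operatorname{dom}\mathcal F^{op}$, $\bar x\in\mathcal E^{op}(\bar\pi)$, $\bar\lambda\in\operatorname{extr}\Lambda^{op}(\bar\pi)$ and $(u,v)\in H\times\mathbb R^m$. There exist $\pi_\varepsilon,\tilde\pi_\varepsilon\in\operatorname{dom}\mathcal F^{op}$, $\varepsilon>0$, converging to $\bar\pi$ as $\varepsilon\downarrow0$, such that $\pi_\varepsilon-\tilde\pi_\varepsilon=\varepsilon(u,v)$ and*

$$
\liminf_{\varepsilon\downarrow0}\frac{\vartheta(\pi_\varepsilon)-\vartheta(\tilde\pi_\varepsilon)}{\varepsilon}\ \ge\ u'\bar x-v'\bar\lambda .
$$

*If $v=0_m$, both problems have RHS $\bar b$. If $u=0_n$, both have objective $\bar c$.*

**Proof** By (F2), the rows active at $\bar x$ span $H$, and the rows indexed by $\operatorname{supp}\bar\lambda$ are linearly independent. Hence we can write

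$$
u=-A'\mu\ \text{ with }\operatorname{supp}\mu\subset T_{\bar b}(\bar x),\qquad
v=Az+s\ \text{ with } s_t=0\text{ for }t\in\operatorname{supp}\bar\lambda .
$$

We take $\mu=0_m$ if $u=0_n$, and $z=0_n$, $s=0_m$ if $v=0_m$. The conditions on the supports give

$$
(A\bar x)'\mu^\pm=\bar b'\mu^\pm,\qquad \bar\lambda's^\pm=0.\tag{4}
$$

Define

$$
\pi_\varepsilon:=\big(\bar c-\varepsilon A'\mu^+,\ \bar b+\varepsilon(Az+s^+)\big),\qquad
\tilde\pi_\varepsilon:=\big(\bar c-\varepsilon A'\mu^-,\ \bar b+\varepsilon s^-\big).
$$

Their difference is $\varepsilon(u,v)$. The pair $(\bar x+\varepsilon z,\ \bar\lambda+\varepsilon\mu^+)$ is primal-dual feasible for $\pi_\varepsilon$, and $(\bar x,\ \bar\lambda+\varepsilon\mu^-)$ is primal-dual feasible for $\tilde\pi_\varepsilon$. Thus both problems are solvable. Since $Az+s^+=v+s^-$, weak duality and (4) yield

$$
\begin{aligned}
\vartheta(\pi_\varepsilon)&\ge-\big(\bar b+\varepsilon(v+s^-)\big)'(\bar\lambda+\varepsilon\mu^+)
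=\vartheta(\bar\pi)-\varepsilon\,\bar b'\mu^+-\varepsilon\,v'\bar\lambda-\varepsilon^2(v+s^-)'\mu^+,\\
\vartheta(\tilde\pi_\varepsilon)&\le(\bar c-\varepsilon A'\mu^-)'\bar x=\vartheta(\bar\pi)-\varepsilon\,\bar b'\mu^- .
\end{aligned}
$$

Subtract, divide by $\varepsilon$, and note that $-\bar b'\mu=-(A\bar x)'\mu=u'\bar x$. □

The projection enters only through the next comparison, whose argument is taken from the proof of [2, Theorem 3].

**Lemma 2** *For $x\in H$, we have $\|x\|/\|P\|_*\le|x|_H\le\|x\|$.*

**Proof** Choose $w$ with $\|w\|_*=1$ and $w'x=\|x\|$. Since $Px=x$ and $Pw\in H$,

$$
\|x\|=(Pw)'x\le\|Pw\|_*\,|x|_H\le\|P\|_*\,|x|_H .
$$

The second inequality is immediate from the definition of $|x|_H$. □

## 4 Lipschitz moduli under partial perturbations

When only one of $c$ and $b$ varies, Lemma 1 supplies a lower estimate and the finite representation (1) supplies the matching upper one.

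### 4.1 Local $c$-perturbations

The following theorem contains (2).

**Theorem 2** *Let $\bar\pi\in\operatorname{dom}\mathcal F^{op}$. Then*

$$
\operatorname{lip}\vartheta^R_{\bar b}(\bar c)=\alpha(\bar\pi)\ \ge\ \frac{e(\mathcal E^{op}(\bar\pi),0_n)}{\|P\|_*}.
$$

**Proof** Choose $\bar x\in\mathcal E^{op}(\bar\pi)$ and $u\in H$ with $\|u\|_*=1$ and $u'\bar x=\alpha(\bar\pi)$. Lemma 1, with $v=0_m$ and any $\bar\lambda\in\operatorname{extr}\Lambda^{op}(\bar\pi)$, gives $\operatorname{lip}\vartheta^R_{\bar b}(\bar c)\ge\alpha(\bar\pi)$. Lemma 2 gives the stated lower bound on $\alpha(\bar\pi)$.

For the converse, a point of the finite set $\mathcal E(\bar b)$ that is not optimal for $\bar c$ remains nonoptimal for nearby objectives. By (1), therefore,

$$
\vartheta(c,\bar b)=\min_{x\in\mathcal E^{op}(\bar\pi)}c'x\quad\text{for } c\in C\text{ near }\bar c .
$$

Each of these linear functions is $\alpha(\bar\pi)$-Lipschitz on $H$, and hence so is their minimum. □

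### 4.2 Local $b$-perturbations

The next formula is known (see [4, Theorem 3.1] and [2, formula (9)]). We include a proof to keep the argument self-contained.

**Proposition 1** *Let $\bar\pi\in\operatorname{dom}\mathcal F^{op}$. Then $\operatorname{lip}\vartheta^R_{\bar c}(\bar b)=\beta(\bar\pi)$.*

**Proof** As above, (1) and the finiteness of $\operatorname{extr}\Lambda(\bar c)$ give

$$
\vartheta(\bar c,b)=\max_{\lambda\in\operatorname{extr}\Lambda^{op}(\bar\pi)}(-b'\lambda)\quad\text{for } b\in\operatorname{dom}\mathcal F\text{ near }\bar b .
$$

This maximum is $\beta(\bar\pi)$-Lipschitz for $\|\cdot\|_\infty$. For the converse, apply Lemma 1 with $(u,v)=(0_n,-1_m)$ and a $\bar\lambda$ attaining $\beta(\bar\pi)$. Since $\bar\lambda\ge0_m$, we have $-v'\bar\lambda=\|\bar\lambda\|_1$. □

### 4.3 Global Lipschitz moduli

As in [2, Theorem 4], the global moduli can be read off at the origin. The first formula below replaces the two-sided estimate given there. The second is known from that theorem.

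**Corollary 1** *Let $\bar\pi\in\operatorname{dom}\mathcal F^{op}$. Then*

$$
\operatorname{g-lip}\vartheta^R_{\bar b}=\max_{x\in\mathcal E(\bar b)}|x|_H,\qquad
\operatorname{g-lip}\vartheta^R_{\bar c}=\max_{\lambda\in\operatorname{extr}\Lambda(\bar c)}\|\lambda\|_1 .
$$

**Proof** By (1), the right-hand sides are global Lipschitz constants. They are also the local moduli at $c=0_n$ and at $b=0_m$, respectively. This follows from Theorem 2 and Proposition 1, because $\mathcal E^{op}(0_n,\bar b)=\mathcal E(\bar b)$ and $\Lambda^{op}(\bar c,0_m)=\Lambda(\bar c)$. □

## 5 Lipschitz modulus under canonical perturbations

### 5.1 The lower bound

Lemma 1 allows $\bar x$ and $\bar\lambda$ to be chosen independently, so their contributions add up.

**Theorem 3** *Let $\bar\pi\in\operatorname{dom}\mathcal F^{op}$. Then*

$$
\operatorname{lip}\vartheta^R(\bar\pi)\ \ge\ \alpha(\bar\pi)+\beta(\bar\pi)\ \ge\ \operatorname{lip}\vartheta^R_{\bar c}(\bar b)+\frac{e(\mathcal E^{op}(\bar\pi),0_n)}{\|P\|_*}.
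$$

**Proof** Apply Lemma 1 with $\bar x$ and $u$ as in Theorem 2, and with $\bar\lambda$ and $v=-1_m$ as in Proposition 1. Then $\|\pi_\varepsilon-\tilde\pi_\varepsilon\|=\varepsilon$ and $u'\bar x-v'\bar\lambda=\alpha(\bar\pi)+\beta(\bar\pi)$, which proves the first inequality. The second follows from Proposition 1 and Lemma 2. □

This is (3), and the proof of Theorem 1 is complete.

### 5.2 The exact modulus

To show that the first inequality in Theorem 3 is an equality, we need one limiting argument. Its primal part is akin to [3, Lemma 2].

**Lemma 3** *The functions $\alpha$ and $\beta$ are upper semicontinuous on $\operatorname{dom}\mathcal F^{op}$.*

**Proof** Let $\pi^r=(c^r,b^r)\to\bar\pi$ in $\operatorname{dom}\mathcal F^{op}$, and take $x^r\in\mathcal E^{op}(\pi^r)$ and $\lambda^r\in\operatorname{extr}\Lambda^{op}(\pi^r)$. It suffices to show that a subsequence of $(x^r,\lambda^r)$ converges to a point of $\mathcal E^{op}(\bar\pi)\times\operatorname{extr}\Lambda^{op}(\bar\pi)$.

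Pass to a subsequence along which $I:=T_{b^r}(x^r)$ and $S:=\operatorname{supp}\lambda^r$ are constant. By (F2), the linear map $x\mapsto(\bar a_t'x)_{t\in I}$ is injective on $H$, and $\lambda\mapsto A'\lambda$ is injective on the vectors supported in $S$. The images of $x^r$ and $\lambda^r$ are $(b^r_t)_{t\in I}$ and $-c^r$, which converge. Hence $(x^r,\lambda^r)$ converges to some $(\bar x,\bar\lambda)$.

In the limit, $\bar x\in\mathcal F(\bar b)\cap H$, $\bar\lambda\in\Lambda(\bar c)$ and $\bar c'\bar x=-\bar b'\bar\lambda$, so both points are optimal. Since $I\subset T_{\bar b}(\bar x)$ and $\operatorname{supp}\bar\lambda\subset S$, both are extreme by (F2). □

**Theorem 4** *Let $\bar\pi\in\operatorname{dom}\mathcal F^{op}$. Then*

$$
\operatorname{lip}\vartheta^R(\bar\pi)=\operatorname{lip}\vartheta^R_{\bar b}(\bar c)+\operatorname{lip}\vartheta^R_{\bar c}(\bar b)
=\max_{x\in\mathcal E^{op}(\bar\pi)}d(x,\ker A)+\max_{\lambda\in\operatorname{extr}\Lambda^{op}(\bar\pi)}\|\lambda\|_1 .
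$$

**Proof** In view of Remark 1, Proposition 1 and Theorems 2 and 3, it remains to prove that $\operatorname{lip}\vartheta^R(\bar\pi)\le\alpha(\bar\pi)+\beta(\bar\pi)$. Let $\pi=(c,b)$ and $\tilde\pi=(\tilde c,\tilde b)$ be solvable, and take $\lambda\in\operatorname{extr}\Lambda^{op}(\pi)$ and $\tilde x\in\mathcal E^{op}(\tilde\pi)$. Weak duality for $(c,\tilde b)$ gives $c'\tilde x+\tilde b'\lambda\ge0$. Since $c-\tilde c\in H$,

$$
\begin{aligned}
\vartheta(\pi)-\vartheta(\tilde\pi)=-b'\lambda-\tilde c'\tilde x
&\le(c-\tilde c)'\tilde x-(b-\tilde b)'\lambda\\
&\le\big(\alpha(\tilde\pi)+\beta(\pi)\big)\,\|\pi-\tilde\pi\| .
\end{aligned}
$$

The same holds with $\pi$ and $\tilde\pi$ interchanged. Let $\pi,\tilde\pi\to\bar\pi$ and apply Lemma 3. □

**Remark 2** For $x\in\mathcal E^{op}(\bar\pi)$ we have $x+H^\perp\subset\mathcal F^{op}(\bar\pi)$. Thus Remark 1 and Lemma 2 give

$$
\max\left\{d(0_n,\mathcal F^{op}(\bar\pi)),\ \frac{e(\mathcal E^{op}(\bar\pi),0_n)}{\|P\|_*}\right\}\le\alpha(\bar\pi)\le e(\mathcal E^{op}(\bar\pi),0_n).\tag{5}
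$$

Together with Theorems 2 and 4, this recovers the two-sided estimates of [2, Corollaries 2 and 3] and their exactness when $\|P\|_*=1$, without using [4].

In the following variant of [2, Example 4], both inequalities in (5) are strict.

**Example 1** Endow $\mathbb R^3$ with the norm $\|x\|:=|x_2|+\max\{|2x_1+x_3|,\,|2x_1+3x_3|\}$ and consider

$$
\bar\pi:\quad\operatorname{Inf}\ x_1\quad\text{subject to}\quad -x_1\le-2,\quad -x_2\le-1,\quad x_2\le3 .
$$

Here $H=\mathbb R^2\times\{0\}$ and, as in [2, Example 4], $\|P\|_*=2$. Minimizing $\|x\|$ over $x_3$, which is achieved at $x_3=-x_1$, gives $|x|_H=|x_1|+|x_2|$. Since $\mathcal E^{op}(\bar\pi)=\{(2,1,0)',(2,3,0)'\}$, the chain (5) reads

$$
\max\{3,\ 7/2\}<5<7 .
$$

The only extreme point of $\Lambda(\bar c)=\{(1,\tau,\tau)':\tau\ge0\}$ is $(1,0,0)'$, so $\beta(\bar\pi)=1$. Hence $\operatorname{lip}\vartheta^R_{\bar b}(\bar c)=5$ and $\operatorname{lip}\vartheta^R(\bar\pi)=6$. The estimates of [2] place these values in $[7/2,7]$ and $[9/2,8]$, respectively.

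## 6 Conclusions

Both lower bounds of [2] follow from one application of weak duality (Lemma 1). Extremality of the primal solution lets us express any tilt in $H$ through the active rows. Extremality of the dual solution lets us absorb any change of the RHS, on the support of that solution, by a translation of the primal point. Taking positive and negative parts then keeps both perturbed problems solvable, with no assumption of nondegeneracy or boundedness.

The factor $\|P\|_*$ arises only in the comparison of $\|x\|$ with $d(x,\ker A)$ in Lemma 2. Keeping the distance gives the exact local and global moduli under tilt perturbations (Theorem 2 and Corollary 1). It also shows that, for the norms of Section 2, the local modulus under canonical perturbations is always the sum of the partial ones (Theorem 4). We have not considered perturbations of $A$, nor the global modulus on a ball estimated in [2, Section 5.2].
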